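# THE PRICE OF DEPENDENT SAMPLES IN CONDITIONAL INDEPENDENCE TESTING: MINIMAX RUN LENGTHS WITH APPLICATIONS IN CAUSAL DISCOVERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Constraint-based causal discovery from time series repeatedly tests whether a response depends on a candidate parent, given its other parents. Two things make this test expensive: the number $k$ of strata and the mixing time $\tau$. Recent work shows that conditioning on the parents of the response calibrates the chi-square test asymptotically, but leaves finite-sample power and minimax lower bounds open. We determine, up to logarithmic factors, the trajectory length needed to detect conditional mutual information $\gamma$, for every $k$, every $\tau$ and every $\gamma$ below an absolute constant. For weak signals it is

$$\frac{\min\{\tau^{1/2}k^{7/8},\,k^{11/12}\}+\tau^{1/3}k^{5/6}+\tau k^{1/2}}{\gamma}.$$

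If past responses do not influence which cells are visited later, the first term drops to the IID value $k^{7/8}$. Feedback, which leaves the chi-square limit unchanged, therefore has a polynomial cost. A single test attains all these rates without knowing $\tau$, $\gamma$, or whether feedback is present. It also gives a finite-sample guarantee for the second stage of PCMCI-type algorithms with estimated parent sets.

## 1 Introduction

Algorithms such as PCMCI (Runge et al., 2019) learn a causal graph from one trajectory through conditional independence (CI) tests. With discrete data, a test splits the observations into strata, one for each value of the conditioning set. The number of strata grows exponentially with that set, so most strata are seen only a few times. The observations are also dependent, so those few visits may all belong to one short stretch of time.

Anonymous (2027) addresses both difficulties by conditioning on the parents of the response alone. Each response is then generated by a fresh innovation, and Pearson's statistic keeps its usual limit even under feedback. That paper also shows that a fixed stratum collects an IID benchmark number of observations at an *additive* cost in the mixing time. It notes that this is neither a power guarantee nor a lower bound. Its model is fixed as the trajectory grows, so its limit theorem does not cover the sparse strata that motivate it.

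This leaves the basic question unanswered. *How long must a time series be for a CI test to succeed, given the number of strata and the mixing time?* There are two natural guesses. One is the IID sample size multiplied by the mixing time, which subsampling achieves. The other is the IID sample size plus an exploration cost. We show that both are wrong.

This paper makes the following contributions.

- We find the minimax run length for stationary, geometrically mixing processes, up to logarithmic factors and with no lower bound on cell probabilities.
- We also find it for processes without feedback. The two answers differ polynomially.
- We give one test that is optimal in all these settings and whose level is controlled in finite samples.
- We use the test to verify edges when the parent sets are estimated from the same trajectory.

## 2 Related Work

Chi-square limits for transition counts go back to Anderson & Goodman (1957) and Billingsley (1961). Anonymous (2027) proves such a limit for one-parent-set tests, and we adopt its model. Shi & Shah (2026) establish asymptotic level and local power for a regression-based test of Granger causality. Yao & Zhou (2026) obtain the minimax separation $n^{-1/2}$ for unconditional independence of mixing processes at a fixed block length. These results do not describe how a growing number of strata interacts with the mixing time.

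For IID samples, Canonne et al. (2018) found the optimal dependence on $k$ in total variation, with exponents $7/8$ and $6/7$. Seyfried et al. (2025) obtained the corresponding result for conditional mutual information. Applying their tester to a subsampled trajectory gives the best previous bound sublinear in $k$ that we know for our problem. Identity testing from one trajectory (Daskalakis et al., 2018; Wolfer & Kontorovich, 2020) compares a Markov chain with a known reference. Our null has an unknown response law in every stratum, and the process need not be Markov.

We borrow several ideas. From Canonne et al. (2018) we take the use of four visits to estimate a squared difference, and the use of heavy strata as noise in lower bounds. Duality between moment matching and polynomial approximation is familiar from functional estimation (Wu & Yang, 2016). Feedback is known to obstruct identification in short panels with fixed effects (Bonhomme et al., 2023). The three-run statistic below, and the construction showing its limits under feedback, appear to be new.

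## 3 Minimax Conditional Independence Testing from Dependent Samples

We observe $V_t=(U_t,X_t,Y_t)\in[k]\times[r]\times[c]$ for $t=1,\dots,n$, with $r,c\ge2$ fixed. Here $Y_t$ is the response, $X_t$ is the lagged candidate parent, and $U_t$ encodes the other parents. Fresh innovations mean that, for some unknown laws $p_{ux}$,

$$\mathbb P\big(Y_t=y\mid (V_s)_{s<t},U_t,X_t\big)=p_{U_tX_t}(y).\tag{1}$$

We call $u$ a stratum, $x$ a row and $(u,x)$ a cell. Two informal examples show how dependence affects testing.

**Example 1 (one episode can replace two visits).** Suppose the signal is spread over order $k$ rare strata, so that each of their rows yields about $\lambda=n\gamma/k<1$ responses on average. Estimating the squared difference between two rows takes two responses from each. With IID data, about $k\lambda^4$ strata supply them. Null strata can add noise of order $\sqrt k$, so one needs $n\gamma\approx k^{7/8}$.

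Now let the first row be visited in episodes of length $\tau$. Waiting for two episodes leaves $k\lambda^4/\tau^2$ useful strata and requires $n\gamma\approx\tau^{1/2}k^{7/8}$. Taking both responses from one episode leaves $k\lambda^3/\tau$ useful strata and requires $n\gamma\approx\tau^{1/3}k^{5/6}$.

**Example 2 (feedback can erase an episode).** Let the responses in a cell be $\pm1$ with mean $z/L$, where $|z|\le1/2$. After response $y$, let the episode continue with probability $(1-1/L)/(1+yz/L)$. An episode $y_1,\dots,y_T$ then has probability

$$\Big(\frac{1-1/L}{2}\Big)^{T-1}\,\frac{1+zy_T}{2L}.\tag{2}$$

Every response comes from a fresh innovation. Yet all responses except the last look like independent fair coins. Products of responses within an episode no longer estimate the squared mean.

**The testing problem.** Let $\beta(\ell)$ be the total variation distance between the joint law of $(V_t)_{t\le0}$ and $(V_t)_{t\ge\ell}$ and the product of their laws. Let $\mathcal P(k,\tau)$ contain the strictly stationary processes satisfying (1) and

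$$\beta(\ell)\le e^{1-\ell/\tau}\qquad(\ell\ge1).$$

This is Assumption F.8 of Anonymous (2027), with the leading constant absorbed into $\tau$. A process has *no feedback* if, given the whole path $(U_t,X_t)_t$, the responses are independent with laws $p_{U_tX_t}$.

Write $I=I(X_t;Y_t\mid U_t)$. Let $n^*$ be the least $n$ for which some test distinguishes $I=0$ from $I\ge\gamma$ over $\mathcal P(k,\tau)$ with both errors at most $1/3$. Define $n_0^*$ in the same way for processes without feedback. Set

$$n_2=\frac{\tau k^{1/2}}{\gamma},\qquad n_3=\min\Big\{\frac{\tau^{1/3}k^{5/6}}{\gamma},\frac{\tau^{1/5}k^{4/5}}{\gamma^{6/5}}\Big\},$$

$$n_4(L)=\min\Big\{\frac{L^{1/2}k^{7/8}}{\gamma},\frac{L^{3/7}k^{6/7}}{\gamma^{8/7}}\Big\},\qquad n_\flat=\min\Big\{\frac{k^{11/12}}{\gamma},\frac{k^{9/10}}{\gamma^{11/10}},\frac{k^{15/17}}{\gamma^{22/17}}\Big\},$$

and

$$\bar n=n_2+n_3+\min\{n_4(\tau),n_\flat\},\qquad \bar n_0=n_2+n_3+n_4(1).$$

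The quantity $n_4(1)$ is the IID rate of Seyfried et al. (2025).

**Theorem 3.1 (Minimax run length).** *There is an absolute constant $\gamma_0>0$ such that, for all $k\ge2$, $\tau\ge1$ and $0<\gamma\le\gamma_0$,*

$$n^*=\widetilde\Theta(\bar n),\qquad n_0^*=\widetilde\Theta(\bar n_0).$$

*The notation hides constants and powers of $\log(k\tau/\gamma)$ that depend only on $r,c$. The lower bounds already hold for Markov chains with binary $X$ and $Y$.*

**Theorem 3.2 (One test attains every rate).** *Let $n\ge7$, $\alpha\in(0,1)$ and $\Lambda=10\log(rckn/\alpha)$. Algorithm 1 uses only the data, the alphabet sizes and $\alpha$. It has the following properties, for a constant $C_0=C_0(r,c)$.*

1. ***Null calibration.*** *For every stationary process satisfying (1) with $I=0$, it rejects with probability at most $\alpha+3\beta(\lfloor n/7\rfloor)$.*
2. ***Power.*** *Let $0<\gamma\le1$. For every process in $\mathcal P(k,\tau)$ with $I\ge\gamma$, it rejects with probability at least $0.9$ if $n\ge\Lambda^{C_0}\bar n$. Without feedback, $n\ge\Lambda^{C_0}\bar n_0$ suffices.*

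### 3.1 Proof Sketch

The full proofs are in Appendices A–F. The test compares two, three or four distant stretches of the trajectory, called runs. If both rows of a stratum come in long episodes, two runs suffice. If both come in short episodes, four runs are used. The three-run statistic handles the mixed case. Under the null, these statistics decompose into martingales, even with feedback.

Under the alternative, feedback adds a selection bias to the three-run statistic. The bias is a boundary term, and by Cauchy–Schwarz it can be large only if the four-run statistic has a large mean. So one of the two statistics rejects. Balancing them produces $n_\flat$.

The lower bound shows that no other statistic avoids this tradeoff. Example 2 reduces the problem to a Poisson model with four parameters per stratum. By convex duality, it suffices to study statistics whose mean is nearly zero under the null and nearly nonnegative under the alternative. Polynomial inequalities show that such a statistic extracts little from three visits.

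### 3.2 Combined Sample Complexity

For $\gamma\le\min\{\gamma_0,k^{-1/2}\}$, Theorem 3.1 reads as follows, up to logarithmic factors.

| Mixing time | $\gamma n^*$ (feedback allowed) | $\gamma n_0^*$ (no feedback) |
|---|---|---|
| $1\le\tau\le k^{1/12}$ | $\tau^{1/2}k^{7/8}$ | $k^{7/8}$ |
| $k^{1/12}\le\tau\le k^{1/8}$ | $k^{11/12}$ | $k^{7/8}$ |
| $k^{1/8}\le\tau\le k^{1/4}$ | $k^{11/12}$ | $\tau^{1/3}k^{5/6}$ |
| $k^{1/4}\le\tau\le k^{1/2}$ | $\tau^{1/3}k^{5/6}$ | $\tau^{1/3}k^{5/6}$ |
| $\tau\ge k^{1/2}$ | $\tau k^{1/2}$ | $\tau k^{1/2}$ |

**Interpretation.** Without feedback, dependence is free until $\tau=k^{1/8}$. With feedback, it costs a factor $\sqrt\tau$ from the start. Subsampling needs $\tau k^{7/8}/\gamma$ steps and so loses a factor of at least $\min\{\tau^{1/2},k^{3/8}\}$.

The IID cost $n_4(1)$ and the exploration cost $n_2$ do not simply add. At $\tau=k^{3/8}$ both equal $k^{7/8}/\gamma$, while the true length is $k^{23/24}/\gamma$. This is consistent with the count guarantee of Anonymous (2027), which concerns one stratum of fixed probability.

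## 4 Time-series Causal Discovery Algorithm

We first state the test. A *view* consists of distinct rows $x_0,x_1$, a response value $y$, and a number $v\in\{1,\frac12,\frac14,\dots\}$ with $v\ge1/n$. To apply a view, replace $Y_t$ by $\mathbf 1\{Y_t=y\}$ and independently delete each zero with probability $1-v$.

---

**Algorithm 1: Multi-run CI test**

**Step 1.** Cut the trajectory into seven intervals of length $h=\lfloor n/7\rfloor$. Call the odd-numbered intervals runs $1,2,3,4$.

**Step 2.** Apply each view. Read row $x_0$ in runs 1 and 4, and row $x_1$ in runs 2 and 3. In each stratum $u$, list the surviving responses of run $i$ in time order as $y_{i1},\dots,y_{iN_i}$. Suppressing $u$, put

$$W_i^\ell=\frac{N_i\wedge\ell}{\ell},\qquad S_i^\ell=\frac1\ell\sum_{j\le N_i\wedge\ell}y_{ij}.$$

**Step 3.** For all powers of two $1\le s\le\ell_0\le\ell\le n$, let $\bar y_j=s^{-1}\sum_{i=j-s}^{j-1}y_{1i}$ and compute

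$$T_3=\frac s\ell\sum_u\ \sum_{\ell_0<j\le N_1\wedge\ell}(y_{1j}W_2^s-S_2^s)(\bar y_jW_3^s-S_3^s),$$

$$T_4=s\sum_u(S_1^\ell W_2^s-W_1^\ell S_2^s)(S_4^\ell W_3^s-W_4^\ell S_3^s).$$

**Step 4.** Reject if, for some view and scales, either of the following holds:

- (a) some stratum has $N_1,N_2\ge s$ and $|S_1^s-S_2^s|>2\sqrt{\Lambda/s}$;
- (b) $\max\{T_3,T_4\}>13\Lambda\sqrt{\min\{k,n/\ell\}}$.

---

Now consider $d$ stationary series with $q$ states each. Each variable is generated from finitely many lagged parents and a fresh innovation. Assume that the process of lag windows satisfies our mixing bound. Fix $M\ge2$, and assume $I(X;Y\mid S\setminus\{X\})\ge\gamma$ whenever $X\in\mathrm{pa}(Y)\subseteq S$ and $|S|\le M$, where $S$ is a set of lagged variables in the window.

Run any first stage on an initial stretch to obtain sets $S(Y)$. Then take $J=\lceil\log_{10}(dM/\alpha)\rceil$ further stretches of length $n$, each preceded by a gap of length $n$. For $X\in S(Y)$, run Algorithm 1 on each stretch with $U=S(Y)\setminus\{X\}$ and level $\alpha'=\alpha/(dMJ)$. Keep $X\to Y$ if any of these tests rejects.

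**Corollary 4.1 (Estimated parent sets).** *Suppose $n\ge\Lambda^{C_0}\bar n$, with $k=q^{M-1}$ and $\Lambda$ computed at level $\alpha'$. The probability that the first stage returns parent supersets of size at most $M$ and the final graph is wrong is at most $3\alpha$.*

*Proof.* By (T1) in Appendix A, the stretches can be made independent at cost $J\beta(n)$. Condition on the first stage. By Theorem 3.2, a false edge is kept with probability at most $dMJ(\alpha'+3\beta(h))$. A true edge is missed with probability at most $dM10^{-J}$. Finally, $\beta(n)\le\beta(h)\le e^{-\Lambda}\le\alpha'/4$. ∎

## 5 Conclusions

We determined the run length of discrete CI testing from a mixing time series, with and without feedback. The cost of dependence is neither additive nor a factor of $\tau$, and it depends on whether responses influence later visits.

The results are theoretical, and the thresholds are conservative. The lower bounds concern one test on $(U,X,Y)$ rather than recovery of a whole graph. Removing the logarithmic gaps and allowing $r,c$ to grow remain open.

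## A PROOFS

Appendices C and D prove Theorem 3.2, which implies the upper bounds in Theorem 3.1. Appendix E proves the lower bounds. We use four standard facts.

**(T1)** Any $J$ stretches of a stationary process, separated by gaps of at least $\ell$, can be coupled to independent copies so that they all agree except with probability at most $(J-1)\beta(\ell)$ (Berbee, 1979).

**(T2)** $\mathrm{KL}(p\|p')\le\big(2+\log\max_y p(y)/p'(y)\big)\sum_y\big(\sqrt{p(y)}-\sqrt{p'(y)}\big)^2$ (Birgé & Massart, 1998).

**(T3)** If $Z$ is a function of independent variables and $Z_i$ is any function of all but the $i$th, then $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$ (Efron–Stein; see Boucheron et al., 2013).

**(T4)** A real polynomial $p$ of degree $D$ satisfies $\sup|p'|\le2D^2\sup|p|$ on any interval of length one (A. A. Markov).

## B SETUP AND RATES

Write $K_L=\min\{k,n/L\}$, so that $K_1/L\le K_L\le K_1$ for $L\ge1$. For real $n>0$ define

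$$\rho_3(n)=\frac{(n\gamma)^3}{k^2\tau\sqrt{K_\tau}},\qquad \rho_4(n,L)=\frac{(n\gamma)^4}{k^3L^2\sqrt{K_L}},\qquad \rho_\flat(n,L)=\frac{(n\gamma)^3}{k^2K_L^{1/4}K_1^{1/2}}.$$

Multiplying $n$ by $R\ge1$ multiplies each ratio by at least $R^2$. Substitution gives $\rho_3(n_3)=\rho_4(n_4(L),L)=1$.

**Lemma B.1 (The critical episode length).** *There is $L_*\ge1$ with $n_4(L_*)=n_\flat$ and $\rho_\flat(n_\flat,L_*)=1$. If $1\le L\le L_*$ and $n=n_4(L)$, then*

$$\rho_\flat(n,L)\le1,\qquad L^{11}\le K_1,\qquad (n\gamma)^3/k^2\le K_L/L.$$

*Proof.* The solution of $\rho_\flat(n,L)=1$ is

$$n=\min\Big\{\frac{k^{11/12}}\gamma,\Big(\frac{k^{10}}{L\gamma^{12}}\Big)^{1/11},\Big(\frac{k^8}{L\gamma^{12}}\Big)^{1/9}\Big\}.$$

This is nonincreasing in $L$, and at $L=1$ it is at least $k^{7/8}/\gamma\ge n_4(1)$. It therefore meets the increasing function $n_4$ at a unique $L_*\ge1$.

The common value is the least of the crossing values of a term above with a term of $n_4$. These are the three terms of $n_\flat$, together with $k^{47/52}\gamma^{-14/13}$ and $k^{39/44}\gamma^{-14/11}$. The former extra value is a weighted geometric mean of the first two terms of $n_\flat$. The latter is at least a weighted geometric mean of the last two. So the common value is $n_\flat$, and $\rho_\flat(n_4(L),L)\le1$ for $L\le L_*$.

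At $n=n_4(L)$, put $\lambda=n\gamma/k$. Then

$$L^6K_L^{3/2}=(k\lambda^4)^3=(k\lambda^3)^4/k\le K_LK_1.$$

Since $K_L\ge K_1/L$, this gives $L^{11}\le K_1$. Hence $K_L^3\ge L^4K_1^2$, which is equivalent to $K_L^{1/4}K_1^{1/2}\le K_L/L$. ∎

## C NULL CALIBRATION

By (T1), we may assume that the four runs are independent, at cost $3\beta(h)$. We do so here and in Appendix D.

Fix a view and a stratum. For $i\in\{0,1\}$, write $p_i=p_{ux_i}(y)$ and $\pi_{ui}=\mathbb P(U_t=u,X_t=x_i)$. At each time, reveal first the cell, then whether the observation survives, and then the response. Surviving observations occur at rate $\pi'_{ui}$ and are conditionally Bernoulli with mean $q_{ui}$, where

$$\pi'_{ui}=\pi_{ui}\big(p_i+v(1-p_i)\big),\qquad q_{ui}=\frac{p_i}{p_i+v(1-p_i)}.\tag{3}$$

Let $\xi$ denote a surviving response minus this mean. Suppose $Z=\sum_tc_t\xi_t$ has predictable coefficients, and let $V=\sum_tc_t^2$. By Hoeffding's lemma, $\exp(\pm\kappa Z-\kappa^2V/8)$ is the final value of a supermartingale started at one. So, for each fixed $\kappa>0$,

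$$\mathbb P\big(|Z|>\kappa V/8+\Lambda/\kappa\big)\le2e^{-\Lambda}.\tag{4}$$

For a sum within one run, the coefficients may also depend on the other runs.

Put $\Delta=\Delta_u=q_{u0}-q_{u1}$. Unless a superscript says otherwise, runs 1 and 4 use scale $\ell$, and runs 2 and 3 use scale $s$. Define

$$A=\frac{(N_1\wedge\ell-\ell_0)_+}{\ell},\qquad G_3=s\sum_u\Delta^2AW_2W_3,\qquad G_4=s\sum_u\Delta^2W_1W_2W_3W_4.$$

**Lemma C.1 (Signal, noise and selection).** *With probability at least $1-\alpha/100$, the following hold for all views and scales.*

1. *Every sum of $j$ consecutive $\xi$'s from one cell and one run has absolute value at most $\sqrt{\Lambda j}$.*
2. *$|T_4-G_4|\le G_4/2+13\Lambda\sqrt{K_\ell}$.*
3. *$|T_3-G_3-\Xi|\le G_3/2+13\Lambda\sqrt{K_\ell}$, for a random variable $\Xi$ with*
$$|\Xi|\le2\sqrt\Lambda\,\frac s\ell\sum_u\sqrt s\,|\Delta|\,W_1^{\ell_0}W_2W_3.\tag{5}$$
4. *Without feedback, also $|\Xi|\le G_3/4+\Lambda$.*

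*Proof.* We apply (4) at most $16r^2ckn^4$ times, so the total failure probability is below $\alpha/100$.

*Part 1.* For each fixed interval of $j$ visit numbers, use $V\le j$ and $\kappa=\sqrt{8\Lambda/j}$.

*Part 2.* Let $M_i=S_i-qW_i$, where $q$ is the mean of the row read in run $i$. Part 1 gives $|M_i|\le\sqrt{\Lambda/s}$. If the numbers $C_u$ depend only on the other runs, then $s\sum_uM_iC_u$ is a sum as in (4), with

$$V\le s\sum_uW_iC_u^2.\tag{6}$$

The second factor in $T_4$ is $Q=\Delta W_3W_4+M_4W_3-W_4M_3$, and $Q^2\le2\Delta^2W_3W_4+8\Lambda/s$. Expanding,

$$T_4-G_4=s\sum_u\big[M_1W_2Q-M_2W_1Q+\Delta W_1W_2W_3M_4-\Delta W_1W_2W_4M_3\big].$$

By (6) and $\sum_uW_1\le K_\ell$, the four values of $V$ sum to at most $6G_4+16\Lambda K_\ell$. Apply (4) to each term with $\kappa=1/(3\sqrt{K_\ell})$, noting that $K_\ell\ge1$.

*Part 3.* Let $\mathcal J=(\ell_0,N_1\wedge\ell]$, $\xi_j=y_{1j}-q_{u0}$, $\bar\xi_j=\bar y_j-q_{u0}$ and $R_j=\bar\xi_jW_3-M_3$. Then $|R_j|\le2\sqrt{\Lambda/s}$. Define

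$$e_u=\sum_{j\in\mathcal J}(\bar\xi_j-\xi_j),\qquad \Xi=\frac s\ell\sum_u\Delta W_2W_3e_u.$$

Expanding,

$$T_3-G_3-\Xi=\frac s\ell\sum_u\sum_{j\in\mathcal J}\big[\xi_jW_2(2\Delta W_3+R_j)-M_2(\Delta W_3+R_j)-\Delta W_2M_3\big].$$

The three terms are sums as in (4), in runs 1, 2 and 3 respectively. For the first, this uses that $\bar\xi_j$ involves only earlier responses. Their values of $V$ are at most $8G_3+8\Lambda K_\ell$, $2G_3+8\Lambda K_\ell$ and $G_3$. The same $\kappa$ gives the stated bound.

If $\mathcal J$ is empty, then $e_u=0$. Otherwise $W_1^{\ell_0}=1$ and, with $N'=N_1\wedge\ell$, the sum telescopes:

$$e_u=\frac1s\sum_{i=1}^s\Big(\sum_{\ell_0-i<j\le\ell_0}\xi_j-\sum_{N'-i<j\le N'}\xi_j\Big).$$

Part 1 gives $|e_u|\le2\sqrt{\Lambda s}$, which proves (5).

*Part 4.* Condition on the other runs and on all cells and survival indicators of run 1. Without feedback, the $\xi_j$ are then independent and centered. We have $e_u=\sum_jd_j\xi_j$ with fixed coefficients satisfying $|d_j|\le1$ and $\sum_j|d_j|\le2|\mathcal J|$. So $\Xi$ has $V\le2G_3$. Take $\kappa=1$. ∎

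If $I=0$, we may take $p_{ux}$ independent of $x$. Then $\Delta$, $G_3$, $G_4$ and $\Xi$ all vanish, and on the event of Lemma C.1 neither rule rejects. This proves Theorem 3.2(1). ∎

## D EDGE-PRESENT CASE: FINITE-SAMPLE POWER

In this appendix, $x\lesssim y$ means $x\le\Lambda^Cy$, where $C$ depends on $r,c$ but not on $C_0$. We write $x\ll y$ for $\Lambda^{C_0}x\lesssim y$, and choose $C_0$ large at the end. The hypothesis gives $n\gamma\gg\tau\sqrt k$ and $\rho_3(n)\gg1$. We work on the event of Lemma C.1.

### D.1 Step 1: choose a view and a scale

Within a stratum, write the mutual information as $\sum_x\varrho_x\mathrm{KL}(p_{ux}\|\bar p_u)$. Here $\varrho_x$ is the conditional row probability and $\bar p_u=\sum_x\varrho_xp_{ux}$. The likelihood ratio in term $x$ is at most $1/\varrho_x$, so rows with $\varrho_x<1/n$ contribute $\lesssim1/n\ll\gamma$ to $I$.

For the other rows, use (T2) and convexity of squared Hellinger distance. By pigeonhole, some $x_0,x_1,y$ satisfy

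$$\sum_u(\pi_{u0}\wedge\pi_{u1})(\sqrt{p_0}-\sqrt{p_1})^2\gtrsim\gamma.$$

Strata with $\max(p_0,p_1)<1/n$ contribute at most $1/n$. For every other stratum, some allowed $v$ has $v/2<\max(p_0,p_1)\le v$. Then (3) gives $\pi'_{ui}\ge v\pi_{ui}$ and $|\Delta|\ge|p_0-p_1|/(4v)$. Hence $(\pi'_{u0}\wedge\pi'_{u1})\Delta^2$ is at least $1/32$ of the summand above. Some view therefore has

$$\sum_u(\pi'_{u0}\wedge\pi'_{u1})\Delta_u^2\gtrsim\gamma.$$

Let $m$ be the power of two in $[\tau\Lambda,2\tau\Lambda)$, let $B=\lfloor h/(2m)\rfloor$, and put $\mu_{ui}=mB\pi'_{ui}$. Note that $mB\ge h/4$. Discard strata with $\Delta^2<32\Lambda/n$ and pigeonhole once more. We obtain a power of two $s$ and a set $\mathcal D$ of strata such that

$$s\Delta_u^2>16\Lambda\ \text{ on }\mathcal D,\qquad \sum_{u\in\mathcal D}\lambda_u\gtrsim n\gamma,\qquad \lambda_u:=\frac{\mu_{u0}\wedge\mu_{u1}}s>0.\tag{7}$$

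Since $\sum_u\lambda_u\le n/s$, we have $s\lesssim1/\gamma$. So $\ell:=8ms\le n$ is an allowed scale.

### D.2 Step 2: blocking

In each run, use (T1) to couple $B$ alternating blocks of length $m$ to independent copies. A tilde marks a quantity computed from these copies. Each coupling fails with probability at most $\epsilon=ne^{1-\Lambda}$, and otherwise $N_i\ge\tilde N_i$. Four translates of the alternating pattern cover a run. Subadditivity of $N\mapsto N\wedge\ell'$ therefore gives, at every scale $\ell'$,

$$\mathbb EW_i^{\ell'}\le4(\mathbb E\tilde W_i^{\ell'}+\epsilon).\tag{8}$$

Call row $i$ of stratum $u$ *long* if its count satisfies $\mathbb E(\tilde N\wedge s)\le\mu_{ui}/2$, and *short* otherwise. Shrink $\mathcal D$, and swap $x_0,x_1$ if necessary, while preserving (7). We may then assume that both rows are long throughout $\mathcal D$, or that row 1 is short throughout $\mathcal D$.

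### D.3 Step 3: two long rows

Let $F_u^i=(\tilde N_i-s)_+$ for runs $i=1,2$, and let $\nu_u=\lambda_u/(16m)$. On $\mathcal D$ we have $\mathbb EF_u^i\ge8m\nu_u$. Lemma F.1 gives $\operatorname{Cov}F^i\preceq8m\operatorname{diag}(\mathbb EF^i)$ there. By Lemma F.2,

$$\sum_{u\in\mathcal D}(\nu_u\wedge\nu_u^2)\frac{F_u^1F_u^2}{\mathbb EF_u^1\,\mathbb EF_u^2}$$

has mean $g=\sum_{\mathcal D}\nu_u\wedge\nu_u^2$ and variance at most $3g$. Since $\sum_{\mathcal D}\nu_u\gg\sqrt k$, Cauchy–Schwarz gives $g\gg1$.

With probability at least $0.99$, some $u\in\mathcal D$ therefore has $\tilde N_1,\tilde N_2>s$. By (7) and Lemma C.1(1), rule (a) rejects.

### D.4 Step 4: a short row

Put $w_u=\mathbb E\tilde W_2^s$. On $\mathcal D$ we have $w_u\ge\lambda_u/2$, so $\lambda_u\le2$. Thus $n\gamma\lesssim k$. Together with $n\gamma\gg\tau\sqrt k$, this gives $\tau^2\le K_1$.

**Choice of $\ell_0$.** We claim that some power of two $L\in[1,8m]$ satisfies

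$$\rho_4(n,L)\gg1,\qquad \sqrt{K_L}\gtrsim\tau,\tag{9}$$

and at least one of the following:

$$L=8m,\qquad\text{there is no feedback},\qquad\rho_\flat(n,L)\gg1.\tag{10}$$

Without feedback, take $L=1$. Otherwise let $L_1=\min\{\tau,L_*,n/\tau^2\}\ge1$. This satisfies (9), because $\bar n\ge n_4(L_1)$. If $L_1=\tau$, take $L=8m$. In the other cases, round $L_1$ down to a power of two. Both choices preserve (9).

If $L_1=L_*$, then $n\gg n_\flat$, and Lemma B.1 gives (10). If $L_1=n/\tau^2$, then $K_L^{1/4}K_1^{1/2}\lesssim\sqrt{\tau K_1}\le\tau\sqrt{K_\tau}$, so $\rho_3(n)\gg1$ gives (10). This proves the claim.

Set $\ell_0=Ls$ and $f_u=\mathbb E\tilde W_1^{\ell_0}$. Summing over *all* strata, define

$$\Theta=s\sum_u\Delta_u^2f_u^2w_u^2.$$

**Case 1: $\Theta\ge10^4(\Lambda\sqrt{K_L}+m)$.** Consider $\tilde G_4$ with $\ell_0$ in place of $\ell$. It has mean $\Theta$. By Lemmas F.1 and F.2, with $\sigma_i=m/s$, its variance is at most $15m\Theta$. So $\tilde G_4\ge\Theta/2$ with probability at least $0.99$. Since $G_4\ge\tilde G_4$ and $K_{\ell_0}\le K_L$, Lemma C.1(2) shows that $T_4$ rejects.

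**Case 2: otherwise.** Now $\Theta\lesssim\sqrt{K_L}$ by (9). Lemma F.1 gives $\mathbb E(\tilde N_1\wedge\ell)\ge s\lambda_u/2$ on $\mathcal D$. Let

$$\mathcal D_1=\{u\in\mathcal D:\mathbb E(\tilde N_1\wedge\ell_0)>\tfrac12\mathbb E(\tilde N_1\wedge\ell)\}.$$

On $\mathcal D_1$ we have $f_u\ge\lambda_u/(4L)$, so

$$\Theta\ge\frac{(\sum_{\mathcal D_1}\lambda_u)^4}{64k^3L^2}.$$

Because $\rho_4(n,L)\gg1$, the set $\mathcal D_2=\mathcal D\setminus\mathcal D_1$ carries at least half of $\sum_{\mathcal D}\lambda_u$. In particular, $L\ne8m$.

On $\mathcal D_2$ we have $\bar A_u:=\mathbb E\tilde A_u\ge\frac12\mathbb E\tilde W_1^\ell\ge\lambda_u/(32m)$. Lemma F.1 then gives $\operatorname{Cov}\tilde A\preceq\operatorname{diag}(\bar A)$ on this set. Put

$$g_u=\frac{\lambda_u^3}{128m},\qquad\omega_u=\frac{g_u}{\bar A_uw_u^2}\le1.$$

Then $G_3\ge\sum_{\mathcal D_2}\omega_u\tilde A\tilde W_2\tilde W_3$. The right side has mean

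$$g=\sum_{\mathcal D_2}g_u\gtrsim\frac{(n\gamma)^3}{k^2\tau}\gg\sqrt{K_\tau}\ge\sqrt{K_\ell}.$$

In Lemma F.2, each of the four components involving run 1 is at most $g$. Each of the other three is at most $m\sum_{\mathcal D_2}g_u^2/w_u^2\le g$. Hence $G_3\ge g/2$ with probability at least $0.99$.

It remains to show $|\Xi|\le G_3/4+\Lambda$. Without feedback, this is Lemma C.1(4). With feedback, use (8), Cauchy–Schwarz and $\sum_uw_u^2\le K_1$. The right side of (5) has expectation

$$\lesssim\frac1\tau\Big(1+\sum_u\sqrt s|\Delta_u|f_uw_u^2\Big)\le\frac{1+\sqrt{\Theta K_1}}\tau\lesssim\frac{K_L^{1/4}K_1^{1/2}}\tau\ll g,$$

where the last step uses (10). So $|\Xi|\le g/8$ with probability at least $0.99$.

Lemma C.1(3) now gives $T_3\ge G_3/4-14\Lambda\sqrt{K_\ell}$, and rule (b) rejects. In every case the failure probabilities, including the coupling errors, total less than $0.1$. This proves Theorem 3.2(2). ∎

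## E LOWER BOUNDS

Here the rows are $0,1$, responses are $\pm1$, and $C$ denotes absolute constants. We use $k$ strata and one extra *filler* stratum. Replacing $k$ by $k-1$ changes the rates only by constant factors.

### E.1 Episode chains

Give each cell $j$ an intensity $\iota_j\ge0$, a mean episode length $L_j\in[1,\tau]$, and a response mean. At the end of an episode, draw the next cell with probability proportional to its intensity.

A *blind* episode ends after each step with probability $1/L_j$. A *selective* episode follows Example 2, and is blind when $z=0$ or $L=1$. The filler has one cell, with intensity $10^5n$, episodes of length one and fair responses.

The resulting Markov chain satisfies (1). It has no feedback when all episodes are blind. Averaged over the response, either kind of episode ends with probability $1/L_j$. So the cells form a Markov chain whose stationary law is proportional to $\iota_jL_j$. Its kernel dominates $1/\tau$ times the restart law. Hence $\beta(\ell)\le(1-1/\tau)^{\ell-1}\le e^{1-\ell/\tau}$, and the stationary process lies in $\mathcal P(k,\tau)$.

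Let $C_1$ be a large absolute constant. Put $\gamma_0=1/C_1$ and $\lambda=C_1n\gamma/k$, so that $k\lambda\le n$. A *signal stratum* has $\iota_jL_j=\lambda$ in both rows and response means differing by at least $1/2$. In the *Poisson experiment*, each cell independently shows $\mathrm{Poisson}(\iota_j)$ independent episodes.

**Lemma E.1 (Reduction to independent episodes).** *Draw the parameters of the $k$ strata independently from a prior $\Pi_0$, or independently from a prior $\Pi_1$. Suppose that:*

1. *$\Pi_0$ produces only conditionally independent strata;*
2. *under both priors, $\mathbb E\sum_j\iota_jL_j\le2n$, where the sum excludes the filler;*
3. *under $\Pi_1$, there are at least $k/100$ signal strata with probability at least $0.99$;*
4. *the two laws of the Poisson experiment are within total variation distance $0.1$.*

*Then no test based on $n$ steps has both errors at most $1/3$.*

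*Proof.* With probability at least $0.99$, the sum in condition 2 is at most $200n$. The filler then has stationary probability at least $0.99$. By Pinsker's inequality, each signal stratum contributes at least $\lambda/(Cn)$ to $I$. For large $C_1$, we thus have $I\ge\gamma$ with $\Pi_1$-probability at least $0.98$.

A trajectory started in the filler continues with IID episodes. It can be simulated by putting the episodes of the Poisson experiment in random order, provided there are at least $n$ of them. This holds with probability at least $0.99$. The two mixtures of trajectory laws are therefore within distance $0.16$. A successful test would separate them by at least $1/3-0.02$. ∎

### E.2 The bound $n_2$

Give both rows blind episodes of mean length $\tau$ and intensity $\lambda/\tau$. Draw a uniform sign $\sigma_u$ for each stratum. The response means are $(\sigma_u/2,\sigma_u/2)$ under $\Pi_0$ and $(\sigma_u/2,-\sigma_u/2)$ under $\Pi_1$.

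The two Poisson experiments have the same law on the event that no stratum shows both rows. This event fails with probability at most $k\lambda^2/\tau^2=C_1^2(n/n_2)^2$. Lemma E.1 gives $n_0^*\ge n_2/C$.

For bounded $k$ we have $\bar n=O(n_2)$, and for $\tau\ge\sqrt k$ we have $n_3\le n_2$. We may therefore assume that $k$ is large, and that $\tau\le\sqrt k$ when proving the bound $n_3$.

### E.3 A Poisson model and the bound $n_3$

Fix $L\in[1,\tau]$ and describe a stratum by $w=(a,z,b,\theta)$. Row 0 has intensity $a$ and selective episodes with parameters $z,L$. Row 1 has intensity $b$, episodes of length one and response mean $\theta$. The stratum is null if $\theta=z/L$ or $a=0$.

By (2), only the last response of an episode is informative. So the stratum reduces to four independent Poisson counts, with means $a(1\pm z)/2$ and $b(1\pm\theta)/2$. Call their law $P_w$. Let $P_*=P_{(1,0,1,0)}$, and define

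$$P_w^\circ=P_w-e^{-a}P_{(0,0,b,\theta)},\qquad\Phi_w=e^{a+b-1}P_w^\circ/P_*\in L^2(P_*).$$

Thus $P_w^\circ$ is the restriction of $P_w$ to outcomes with a row-0 episode.

Suppose $\lambda\le1$, and put $a_0=K_L/K_1\in[1/L,1]$. Define

$$\mathcal A=[0,a_0]\times[-\tfrac12,\tfrac12]\times[0,1]\times[-1,1],\qquad\mathcal N=\{w\in\mathcal A:\theta=z/L\},$$

$$w_\pm=(\lambda/L,0,\lambda,\pm\tfrac12),\qquad w_0=(\lambda/L,0,\lambda,0).$$

Take nonnegative measures $\nu_1'$ on $\mathcal A$ and $\nu_0'$ on $\mathcal N$, each of mass at most $K_1$. Set

$$\nu_1=\tfrac k2(\delta_{w_+}+\delta_{w_-})+\nu_1',\qquad\nu_0=k\delta_{w_0}+\nu_0',\qquad\Psi=\int\Phi_w\,d(\nu_1-\nu_0).\tag{11}$$

**Lemma E.2 (From measures to priors).** *If $\|\Psi\|\le\sqrt{K_L}/10$, then $n^*>n$. If in addition $L=1$ or $\nu_0'=\nu_1'=0$, then $n_0^*>n$.*

*Proof.* Let $d\hat\nu_i=e^{a+b-1}d\nu_i/(24k)$. Let $\check\nu_i$ be the image of $e^{-a}d\hat\nu_i$ under $w\mapsto(0,0,b,\theta)$. Define

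$$\Pi_i=\hat\nu_i+\check\nu_{1-i}+\frac{K_L}{24k}\delta_{(1,0,1,0)}+t_i\delta_{(0,0,0,0)},$$

where $t_i$ makes the total mass one. The first three terms have mass at most $(4e+1)/24$, so $t_i\ge1/2$.

The prior $\Pi_0$ is supported on null strata. Condition 2 of Lemma E.1 follows from $k\lambda\le n$, $K_1\le n$ and $K_1La_0=LK_L\le n$. Condition 3 holds for large $k$, because $\Pi_1\{w_+,w_-\}\ge1/(24e)$.

The two mixture laws of one stratum differ by $P_*\Psi/(24k)$ plus an atom at the empty outcome. Their total masses agree, so this atom has absolute mass at most $\|\Psi\|/(24k)$. The null mixture dominates $K_LP_*/(24k)$ and gives the empty outcome mass at least $1/2$. Hence

$$\chi^2\le\frac{\|\Psi\|^2}{24kK_L}+\frac{2\|\Psi\|^2}{(24k)^2}\le\frac1{100k}.$$

The $k$-fold products are within total variation distance $\frac12\sqrt{e^{0.01}-1}<0.1$, so Lemma E.1 applies. In the two special cases, all episodes are blind. ∎

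For $\|f\|\le1$, let $F(w)=\langle f,\Phi_w\rangle$. Expand the Poisson probabilities and use $|f|\le P_*^{-1/2}$ pointwise. This shows that $F$ is an entire function of $(a,az,b,b\theta)$ and vanishes at $a=0$. It also shows that $F$ is bounded on each bounded complex set, uniformly in $f$. The same holds for its derivatives, and its Taylor coefficients have absolute sum at most $C$.

Put

$$t(F)=\tfrac12\big(F(w_+)+F(w_-)\big)-F(w_0).$$

Only monomials $a^ib^j(b\theta)^l$ with $i\ge1$ and even $l\ge2$ contribute. So $|t(F)|\le C\lambda^3/L$.

Take $L=\tau$ and $\nu_0'=\nu_1'=0$. Then $\|\Psi\|\le Ck\lambda^3/\tau=CC_1^3\rho_3(n)\sqrt{K_\tau}$. If $n$ is at most a small constant times $n_3$, then $\lambda\le1$ and Lemma E.2 applies. Thus $n_0^*\ge n_3/C$.

### E.4 Hiding the signal by feedback

The next lemma is the main step. Set

$$\eta=\max_{\mathcal N}F-\min_{\mathcal A}F,\qquad\varepsilon=(2k)^{-20}.$$

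Since $F=0$ at $a=0$, we have $|F|\le\eta$ on $\mathcal N$ and $F\ge-\eta$ on $\mathcal A$.

**Lemma E.3 (Three visits reveal little).** *There is $\Gamma=O(\log^{12}(2k))$ such that, for all $\|f\|\le1$ and $0<\zeta\le a_0/(\Gamma L)$,*

$$t(F)\le\Gamma\lambda^3\Big(\frac{\eta+\varepsilon}\zeta+\zeta\Big)+\frac{C\lambda^5}L+\frac{C\lambda^4}{L^2}.$$

*Proof.* Let $F_1(z,b,\theta)=\partial_aF|_{a=0}$, which is affine in $z$. Define

$$M=\max_{\mathcal N}|\partial_\theta F|,\qquad Q=\max_{|z|\le1/2,\ 0\le b\le1}|\partial_\theta^2F_1(z,b,z/L)|.$$

We bound each of these by the other. Let $R=C\log^4(2k)$ be the factor in Lemma F.3.

*Bounding $Q$ by $M$.* Fix $b$. Put $\phi(z)=F_1(z,b,z/L)$ and $\psi(z)=\partial_\theta F_1(z,b,z/L)$. Lemma F.3 in the variable $a/a_0$ gives

$$a_0|\phi|\le R(\eta+\varepsilon),\qquad a_0|\psi|\le R(M+\varepsilon).$$

Because $\partial_z^2F_1=0$, the chain rule gives

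$$\partial_\theta^2F_1(z,b,z/L)=2L\psi'(z)-L^2\phi''(z).$$

Applying Lemma F.3 in $z$, we obtain

$$a_0Q\le4R^2L(M+\varepsilon)+2R^2L^2(\eta+\varepsilon).\tag{12}$$

*Bounding $M$ by $Q$.* Take $\Gamma\ge4R^2$ and $\delta=\zeta/a_0\le1/(\Gamma L)$. Then $\delta\le\min\{a_0,1/2\}$. Moving a point of $\mathcal N$ by at most $\delta$ in $\theta$ stays inside $\mathcal A$. Along this move,

$$|\partial_\theta^2F|\le a_0Q+Ca_0\delta+Ca_0^2.$$

Move by $\delta$ in the direction opposite to the sign of $\partial_\theta F$. The value of $F$ drops by at most $2\eta$, so Taylor's theorem gives

$$M\le2\eta/\delta+\delta a_0Q/2+C\delta a_0^2.\tag{13}$$

Substitute (13) into (12). The coefficient of $a_0Q$ on the right is $2R^2L\delta\le1/2$. Absorbing this term and using $L\le1/\delta$ gives

$$Q\le CR^2L\Big(\frac{\eta+\varepsilon}\zeta+\zeta\Big).$$

*Evaluating the signal.* Let $q(b)=\partial_\theta^2F_1(0,b,0)$. Since $\theta$ enters only through $b\theta$, we have $q(0)=q'(0)=0$. Lemma F.3 in $b$ therefore gives $|q(\lambda)|\le R\lambda^2(Q+\varepsilon)$.

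In $t(F)$, the monomials with $i=1,l=2$ sum to $\lambda q(\lambda)/(8L)$. Those with $i=1,l\ge4$ contribute at most $C\lambda^5/L$. Those with $i\ge2$ contribute at most $C\lambda^4/L^2$. Take $\Gamma=CR^3$. ∎

### E.5 Conclusion

Fix $1\le L\le\min\{\tau,L_*\}$. Let $H=C'\Gamma$, with $C'$ a large absolute constant, and let $n=\lfloor n_4(L)/H\rfloor$. We may assume $n\ge1$. Then $\lambda\le1$, since $\gamma n_4(L)\le k^{11/12}$. Apply Lemma B.1 and scale the length down by at least $H$. This gives

$$\frac{k\lambda^4}{L^2}\le\frac{C\sqrt{K_L}}{H^2},\qquad\frac{k^2\lambda^6}{K_1}\le\frac{C\sqrt{K_L}}{H^4},\qquad k\lambda^3\le\frac{CK_L}{H^2L}.\tag{14}$$

By the last inequality, $\zeta=\Gamma k\lambda^3/K_1$ is allowed in Lemma E.3. For every $\|f\|\le1$, we get

$$k\,t(F)-K_1\eta\le K_1\varepsilon+\frac{\Gamma^2k^2\lambda^6}{K_1}+\frac{Ck\lambda^5}L+\frac{Ck\lambda^4}{L^2}\le\frac{\sqrt{K_L}}{20}.\tag{15}$$

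The last step uses (14), the identity $k\lambda^5/L=(k\lambda^6)^{1/2}(k\lambda^4/L^2)^{1/2}$, and $K_L\ge1/L\ge k^{-1/11}$.

As $\nu_0',\nu_1'$ vary, the vectors $\Psi$ in (11) form a convex set. The left side of (15) is the infimum of $\langle f,\Psi\rangle$ over this set. Let $\Psi_0$ be the point of least norm in its closure. If $\Psi_0\ne0$, then $f=\Psi_0/\|\Psi_0\|$ satisfies $\langle f,\Psi\rangle\ge\|\Psi_0\|$ throughout the set. Hence $\|\Psi_0\|\le\sqrt{K_L}/20$, and some $\Psi$ meets the condition of Lemma E.2.

Taking $L=\min\{\tau,L_*\}$ gives $n^*\ge\min\{n_4(\tau),n_\flat\}/H$. Taking $L=1$ gives $n_0^*\ge n_4(1)/H$. Together with Sections E.2 and E.3 and the inequality $n^*\ge n_0^*$, this completes the proof of Theorem 3.1. ∎

## F Helpful Lemmas

**Lemma F.1 (Truncated counts).** *Let $N=\sum_{i=1}^BN^{(i)}$, where the $N^{(i)}$ are independent nonnegative vectors with coordinate sum at most $m$. Write $\mu=\mathbb EN$. For $0<\ell_0\le\ell\le\infty$,*

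$$\operatorname{Cov}(N\wedge\ell)\preceq m\operatorname{diag}\mathbb E(N\wedge\ell),\qquad\operatorname{Cov}(N\wedge\ell-N\wedge\ell_0)\preceq4m\operatorname{diag}\mathbb E(N\wedge\ell).$$

*If $\ell\ge m$, then $\mathbb E(N_u\wedge\ell)\ge(\mu_u\wedge\ell)/2$.*

*Proof.* Let $d_{ui}=N_u\wedge\ell-(N_u-N_u^{(i)})\wedge\ell$. Then $\sum_ud_{ui}\le m$, and concavity gives $\sum_id_{ui}\le N_u\wedge\ell$. By (T3) and Cauchy–Schwarz,

$$\operatorname{Var}\sum_uc_u(N_u\wedge\ell)\le\sum_i\mathbb E\Big(\sum_uc_ud_{ui}\Big)^2\le m\sum_uc_u^2\,\mathbb E(N_u\wedge\ell).$$

The second bound follows from $\operatorname{Var}(Z-Z')\le2\operatorname{Var}Z+2\operatorname{Var}Z'$.

If $\mu_u\le\ell$, then $\mathbb E(N_u-\ell)_+\le\mathbb EN_u^2/(4\ell)\le(\mu_u^2+m\mu_u)/(4\ell)\le\mu_u/2$. If $\mu_u>\ell$, use $N_u\wedge\ell\ge(\ell/\mu_u)(N_u\wedge\mu_u)$ and the previous case. ∎

**Lemma F.2 (Products across runs).** *Let $F^1,\dots,F^d$ be independent random vectors with $\operatorname{Cov}F^i\preceq\sigma_i\operatorname{diag}(\mathbb EF^i)$. Then $\operatorname{Var}\sum_u\omega_u\prod_iF_u^i=\sum_{\emptyset\ne S\subseteq[d]}v_S$, where for any $i\in S$,*

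$$v_S\le\sigma_i\sum_u\omega_u^2\,\mathbb EF_u^i\prod_{j\in S\setminus\{i\}}\operatorname{Var}F_u^j\prod_{j\notin S}(\mathbb EF_u^j)^2.$$

*Proof.* Write each factor as its mean plus a centered variable. Terms with different sets $S$ of centered factors are orthogonal. For a given $S$, condition on all vectors except $F^i$, apply its covariance bound, and take expectations. ∎

**Lemma F.3 (Derivatives of bounded analytic functions).** *Let $\phi$ be holomorphic and bounded by $C''$ on $|x|\le10$, and real on the real axis. Let $\mathcal I\subset[-1,1]$ be an interval of length one. With $\varepsilon=(2k)^{-20}$,*

$$\sup_{\mathcal I}(|\phi'|+|\phi''|)\le C\log^4(2k)\Big(\sup_{\mathcal I}|\phi|+\varepsilon\Big),$$

*where $C$ depends only on $C''$.*

*Proof.* Take the Taylor polynomial of degree $D=\lceil10\log(2k)\rceil$. By Cauchy's estimates, the remainder and its first two derivatives are $O(D^210^{-D})=O(\varepsilon)$ on $[-1,1]$. Apply (T4) twice to the polynomial. ∎
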